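# A Short Proof That One Gradient Step Fools Random Neural Networks with General Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Montanari and Wu proved that a single gradient step produces an adversarial example for a Gaussian random network of fixed depth. Their theorem allows the widths to diverge at arbitrary rates and covers a general class of locally Lipschitz activations. We give a short, elementary proof of this theorem, including its non-asymptotic bound on the size of the perturbation.

The proof follows one scalar through the network: the inner product of the backpropagated gradient at the original input with the activations at the perturbed input. Each weight matrix preserves this scalar exactly, and each nonlinearity preserves it to leading order. No functional limit theorem is needed. The argument also shows that every step size with $1\ll s_d\ll\sqrt{d_{\min}}$ succeeds, where $d_{\min}$ is the smallest of the input dimension and the hidden widths.

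## 1 Introduction

Neural networks often change their prediction under a very small, well-chosen change of the input [SZS+14]. Goodfellow, Shlens and Szegedy [GSS15] observed that one step based on the gradient is usually enough to find such an *adversarial example*, and attributed this to approximate linearity of the network. Networks with random weights give a setting in which the observation can be proved. One fixes $x\in\mathbb R^d$, draws a network $f:\mathbb R^d\to\mathbb R$, and asks whether a step of length $o(\|x\|)$ along $\pm\nabla f(x)$ changes the sign of $f$ with probability tending to one.

Daniely and Schacham [DS20] analyzed gradient flow on ReLU networks with rapidly decreasing widths. A single step was shown to suffice for two-layer networks in [BCGT21], and for deep ReLU networks in [BBC21], under subexponential bounds on the widths. Montanari and Wu [MW23] removed these bounds and allowed general activations.

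Two later papers treat convolutional networks. Daniely [Dan25] gave a short isoperimetric proof that adversarial examples exist for odd or ReLU activations, but it does not show that a gradient step finds them. Daniely and Mehalel [DM26] do analyze a gradient step, for $C^2$ activations and restricted widths. Neither result implies the theorem of [MW23], and we know of no proof of that theorem other than the original one.

The original proof runs an induction with a five-part hypothesis and conditions anew at each layer. It proves a uniform central limit theorem for a six-parameter empirical process, compares this with a second process to handle discontinuities of $\sigma'$, and computes the drift by Stein's lemma. A diagonal argument then produces the step sizes. We keep the starting point of [MW23], namely Gaussian conditioning and the resulting three-term formula for the perturbed pre-activations. The rest is replaced using four observations.

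**A conserved scalar.** We pair the backward pass at $x$ with the forward pass at the perturbed input. At the input this pairing is the linear prediction, and at the output it is the true value of the network. It suffices to show that it changes little across each nonlinearity.

**Separating drift from noise.** One of the three terms is handled by the fundamental theorem of calculus and Cauchy–Schwarz. The other two lie in a plane independent of the Gaussian part of the backward vector. This split removes both Stein's lemma and the auxiliary process.

**Tightness in place of limit theorems.** We let the step size diverge from the start, so the noise only has to be $O_P(1)$. A fourth-moment bound gives this, and no diagonal argument is needed.

**Conditioning once.** We reveal the weights in the order in which the attack uses them. The gradient is then governed by a recursion on two scalars, which gives both the non-asymptotic bound and the tightness needed later.

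The tools themselves are standard. Adaptive Gaussian conditioning is familiar from [Bol14, BM11], and was applied to forward and backward passes in [Yan19, YWG25]. The constants in (2.2) are those of the signal propagation literature [PLR+16, SGGS17]. Lemma 3.3 uses Kolmogorov's dyadic chaining; chaining also appears in the two-layer analysis of [MW23, Section 4]. Our pairing is related to the telescoping formula for $\nabla f(x)-\nabla f(x')$ in [BBC21], which also joins upper layers at one input to lower layers at another.

Section 2 states the theorem and Section 3 proves it. The three supporting lemmas are proved in Appendix A. No result from the papers above is used.

### 1.1 Notations

We write $[l]=\{1,\dots,l\}$. For $v\in\mathbb R^m$, the Euclidean norm is $\|v\|$, and
$$|v|_p=\Big(\frac1m\sum_{i=1}^m|v_i|^p\Big)^{1/p},\qquad\text{so that}\quad |v|_2=\|v\|/\sqrt m .$$
Scalar functions act on vectors coordinatewise, and $\odot$ is the coordinatewise product. The variable $Z$ is standard normal. Limits are taken as $d\to\infty$, and limits of random variables are in probability. The symbols $O_P$ and $o_P$ have their usual meaning. The constant $C$ depends only on the activation and the depth, and may change from line to line.

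## 2 Random multi-layer networks

Fix $l\ge1$. Let $d_0=d$ and $d_{l+1}=1$, and let the hidden widths $d_1,\dots,d_l$ depend on $d$ in any way such that $d_{\min}:=\min_{0\le j\le l}d_j\to\infty$. The matrices $W_j\in\mathbb R^{d_j\times d_{j-1}}$, $j\in[l+1]$, are independent, with i.i.d. $\mathsf N(0,1/d_{j-1})$ entries. The input $x$ is deterministic, with $\|x\|=\sqrt d$. The forward pass is
$$h_0=x,\qquad g_j=W_jh_{j-1},\qquad h_j=\sigma(g_j),\qquad f(x)=W_{l+1}h_l .$$
With $D_j=\operatorname{diag}(\sigma'(g_j))$, the backward pass is
$$y_l=W_{l+1}^\top,\qquad \eta_j=D_jy_j,\qquad y_{j-1}=W_j^\top\eta_j,\qquad \nabla f(x)=y_0 .$$
For a deterministic step size $s_d>0$, the attack is
$$x^s=x-\tau s_d\nabla f(x),\qquad \tau=\operatorname{sign}f(x).$$
We denote the forward pass at $x^s$ by $g_j^s,h_j^s$.

We assume that $\sigma$ is non-constant and locally Lipschitz, that $\sigma'$ is almost everywhere continuous, and that for some integer $k\ge1$,
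$$|\sigma'(t)|\le C_\sigma(1+|t|^{k-1}).\tag{2.1}$$
Here $\sigma'$ is a fixed Borel version of the derivative, defined everywhere. Set $q_0=1$ and
$$q_j=\big(\mathbb E\,\sigma(q_{j-1}Z)^2\big)^{1/2},\qquad \kappa_j=\mathbb E\,\sigma'(q_{j-1}Z)^2,\qquad \kappa=\kappa_1\cdots\kappa_l .\tag{2.2}$$
These constants are finite by (2.1). They are positive because $\sigma$ is non-constant and is an indefinite integral of $\sigma'$.

**Theorem 2.1.** *Under the assumptions above, the following statements hold.*

1. *There is $C=C(\sigma,l)$ such that, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\frac{\|x-x^s\|}{\|x\|}\le\frac{Cs_d}{\sqrt d}\Big(1+\sqrt{\log(1/\delta)}\Big)^{l-1}\Big(1+\frac{\log(1/\delta)}{\sqrt d}\Big)\prod_{i=1}^l\prod_{j=1}^i\big(1+(\delta d_j)^{-1/2}\big)^{k^{i-j}} .$$

2. *If $s_d\to\infty$ and $s_d/\sqrt{d_{\min}}\to0$, then $\tau f(x^s)/s_d\to-\kappa$, and*
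$$\frac{\|x-x^s\|}{\|x\|}\to0,\qquad \mathbb P\big(\operatorname{sign}f(x^s)\ne\operatorname{sign}f(x)\big)\to1 .$$
*In particular, for any positive sequence $\xi_d\to\infty$, these limits hold with $s_d=\min\{\xi_d,d_{\min}^{1/4}\}\le\xi_d$.*

**Remark 2.1.** This contains the main theorem of [MW23], which is Theorem 5.1 in the arXiv version, and its two-layer case, Theorem 2.1 there. Their second claim asserts the existence of some successful sequence $s_d\le\xi_d$. We do not revisit their complementary finite-sample success probability for two-layer Lipschitz networks.

**Remark 2.2.** Local Lipschitz continuity is announced in the abstract of [MW23] and used in its proofs, although the theorem there lists only continuity and almost everywhere differentiability. It cannot be omitted. If $\sigma$ is the Cantor function and $l=1$, then $\nabla f(x)=0$ and $x^s=x$ almost surely.

### 2.1 Proof technique

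Consider the scalars
$$M_j=\langle y_j,h_j^s\rangle,\qquad 0\le j\le l .$$
At the two ends, $M_0=\langle\nabla f(x),x\rangle-\tau s_d\|\nabla f(x)\|^2$ and $M_l=f(x^s)$. We will show that $M_j=M_{j-1}+o_P(s_d)$. The definition of the backward pass gives the exact identity
$$M_{j-1}=\langle W_j^\top\eta_j,h^s_{j-1}\rangle=\langle\eta_j,g_j^s\rangle .\tag{2.3}$$

Conditioning gives $g_j^s=v+b\eta_j$, where $b$ is a scalar and $v$ lies in the span of two Gaussian vectors. The term $b\eta_j$ has small coordinates, so it contributes about $b\|\eta_j\|^2$ both to $\langle\eta_j,g_j^s\rangle$ and to $M_j=\langle y_j,\sigma(g_j^s)\rangle$. The remaining contributions are $\langle\eta_j,v\rangle$ and $\langle y_j,\sigma(v)\rangle$. We need not compare them, because each is $O_P(1)$. This bound only requires uniformity over two real coefficients, which is why the ratios between the widths play no role.

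## 3 Proof of Theorem 2.1

Let $r_j=|h_j|_2$ and $e_j=h_j/\|h_j\|$, taking $e_j$ to be the first basis vector if $h_j=0$. The following lemma, proved in Appendix A.1, contains all the conditioning on the weight matrices.

**Lemma 3.1.** *On an enlarged probability space there are mutually independent standard Gaussian vectors $z_0\in\mathbb R^d$ and $\gamma_j,z_j,u_j\in\mathbb R^{d_j}$, $j\in[l]$, with the following properties.*

*(a) For $j\in[l]$, we have $g_j=r_{j-1}\gamma_j$.*

*(b) For $0\le j\le l$, we have $\sqrt{d_j}\,y_j=\alpha_je_j+\beta_jz_j$, where $(\alpha_l,\beta_l)=(0,1)$ and*
$$\beta_{j-1}=\|\eta_j\|,\qquad \alpha_{j-1}=\langle\gamma_j,\eta_j\rangle-\beta_{j-1}\langle e_{j-1},z_{j-1}\rangle .$$

*(c) For $j\in[l]$, we have $g_j^s=a_j\gamma_j+c_ju_j+b_j\eta_j$, with random scalars $a_j,b_j,c_j$ such that*
$$(a_j-r_{j-1})^2+c_j^2=|h^s_{j-1}-h_{j-1}|_2^2 .$$

By (a), $e_j$ and $D_j$ are functions of the $\gamma$'s. By (b), $\eta_j$ is a function of the $\gamma$'s and the $z$'s, and hence is independent of $u_j$.

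### Proof of the first claim

Put $\lambda=1+\sqrt{\log(1/\delta)}$ and $T_j=1+(\delta d_j)^{-1/2}$. Define $R_0=1$ and $R_j=T_jR_{j-1}^k$, so that the double product in the theorem equals $R_1\cdots R_l$. Let $V_j$ be the vector with coordinates $(1+|\gamma_{j,i}|+|z_{j,i}|)^k$. With probability at least $1-\delta$, for all $j\in[l]$,
$$|V_j|_2\le CT_j,\quad |\langle e_{j-1},z_{j-1}\rangle|\le C\lambda,\quad |\langle D_j\gamma_j,z_j\rangle|\le C\lambda\|D_j\gamma_j\|,\quad \|z_0\|\le C(\sqrt d+\lambda).$$
The first bound is Chebyshev's inequality for the i.i.d. average $|V_j|_2^2$. The next two are Gaussian tail bounds given the $\gamma$'s. The last follows from $\mathbb Ee^{\|z_0\|^2/4}=2^{d/2}$. We allow each bound a failure probability of $\delta/(4l)$, and work on the event that all of them hold.

By (2.1) and Lemma 3.1(a), each of $h_j$, $D_j\gamma_j$, $D_jz_j$, $D_je_j$ is bounded coordinatewise in absolute value by $C(1+r_{j-1})^kV_j$. Induction on $j$ gives
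$$1+r_j+|D_j\gamma_j|_2+|D_jz_j|_2+|D_je_j|_2\le CR_j .$$
Let $N_j=|\alpha_j|+\beta_j$. Substituting $\eta_j=(\alpha_jD_je_j+\beta_jD_jz_j)/\sqrt{d_j}$ into Lemma 3.1(b), we get
$$\beta_{j-1}\le CR_jN_j,\qquad |\langle\gamma_j,\eta_j\rangle|+|\alpha_{j-1}|\le C\lambda R_jN_j .\tag{3.1}$$
Since $N_l=1$, it follows that $N_1\le C\lambda^{l-1}R_2\cdots R_l$. One more use of (3.1) yields
$$\|\nabla f(x)\|\le\frac{|\alpha_0|+\beta_0\|z_0\|}{\sqrt d}\le C\Big(1+\frac\lambda{\sqrt d}\Big)\lambda^{l-1}R_1\cdots R_l .$$
As $\lambda\le2+\log(1/\delta)$, this proves the first claim.

For fixed $\delta$ we have $T_j\le1+\delta^{-1/2}$ in all dimensions. Hence (3.1) also shows that, at every layer,
$$\alpha_j,\ \beta_j,\ \langle\gamma_j,\eta_j\rangle=O_P(1).\tag{3.2}$$

### Proof of the second claim

Call a sequence of random vectors $v\in\mathbb R^m$, with $m\to\infty$, *bounded* if $|v|_p=O_P(1)$ for every $p\in[2,\infty)$. Call it *negligible* if $|v|_p=o_P(1)$ for every such $p$, and write $v\approx w$ when $v-w$ is negligible. We use three immediate facts.

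- Standard Gaussian vectors are bounded, and so are polynomially bounded coordinatewise functions of bounded vectors.
- Euclidean unit vectors are negligible, since $|e|_p\le m^{-1/p}$.
- The product of a bounded vector and a negligible vector is negligible, since $|v\odot w|_p\le|v|_{2p}|w|_{2p}$.

The next two lemmas control the drift and the noise, respectively. Their proofs are in Appendices A.2 and A.3.

**Lemma 3.2.** *Let $\phi$ be Borel, polynomially bounded and almost everywhere continuous. Let $\gamma$ be a standard Gaussian vector and $q>0$ a constant. If $v\approx q\gamma$ and $w\approx0$, then*
$$\int_0^1\phi(v+tw)\,dt\approx\phi(q\gamma).$$
*In particular, $\phi(v)\approx\phi(q\gamma)$.*

**Lemma 3.3.** *Let $\gamma,u,z\in\mathbb R^m$ be independent standard Gaussian vectors. Let $a,c=O_P(1)$ be random scalars, which may depend on these vectors in any way. Then*
$$m^{-1/2}\langle z,\sigma(a\gamma+cu)\rangle=O_P(1).$$

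**Step 1: the unperturbed network.** Suppose that $r_{j-1}\to q_{j-1}$, which is true for $j=1$. Then $g_j\approx q_{j-1}\gamma_j$, and Lemma 3.2 gives
$$h_j\approx\sigma(q_{j-1}\gamma_j),\qquad \sigma'(g_j)\approx\sigma'(q_{j-1}\gamma_j).\tag{3.3}$$
The law of large numbers now gives $r_j\to q_j$, so these statements hold for all $j\in[l]$.

By Lemma 3.1(b), (3.2) and (3.3),
$$\sqrt{d_j}\,y_j\approx\beta_jz_j,\qquad \sqrt{d_j}\,\eta_j\approx\beta_j\,\sigma'(q_{j-1}\gamma_j)\odot z_j ,\tag{3.4}$$
where the first relation also holds for $j=0$. In particular, these vectors are bounded. Taking $|\cdot|_2$ and using the law of large numbers, we find $\beta_{j-1}^2=\kappa_j\beta_j^2+o_P(1)$ and $\|y_0\|^2=\beta_0^2+o_P(1)$. Since $\beta_l=1$,
$$\|\eta_j\|^2\to\kappa_j\cdots\kappa_l>0,\qquad \|\nabla f(x)\|^2\to\kappa .\tag{3.5}$$

**Step 2: conservation of $M_j$.** We prove by induction on $j=0,\dots,l$ that
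$$|h_j^s-h_j|_2=o_P(1),\qquad M_j=-\tau\kappa s_d+o_P(s_d).\tag{3.6}$$
For $j=0$, we have $|x^s-x|_2\le s_d\|\nabla f(x)\|/\sqrt d$ and $M_0=\langle\eta_1,\gamma_1\rangle-\tau s_d\|\nabla f(x)\|^2$. So (3.6) follows from (3.2), (3.5) and the assumptions on $s_d$.

Assume (3.6) for $j-1$. By Lemma 3.1(c),
$$g_j^s=v+b_j\eta_j,\qquad v=a_j\gamma_j+c_ju_j,\qquad a_j\to q_{j-1},\quad c_j\to0 .$$
Thus $v\approx q_{j-1}\gamma_j$. We have $\langle\eta_j,\gamma_j\rangle=O_P(1)$ by (3.2), and $\langle\eta_j,u_j\rangle=O_P(1)$ by independence and (3.5). Therefore (2.3) becomes
$$M_{j-1}=b_j\|\eta_j\|^2+O_P(1).\tag{3.7}$$
By (3.5) and the induction hypothesis, $b_j=O_P(s_d)=o_P(\sqrt{d_j})$. Since $\sqrt{d_j}\,\eta_j$ is bounded, $b_j\eta_j\approx0$. Lemma 3.2 and (3.3) then give
$$h_j^s\approx h_j,\qquad \rho:=\int_0^1\sigma'(v+tb_j\eta_j)\,dt\approx\sigma'(g_j).$$
This proves the first half of (3.6).

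For the second half, the fundamental theorem of calculus gives $h_j^s=\sigma(v)+b_j\,\rho\odot\eta_j$. Hence
$$M_j=\langle y_j,\sigma(v)\rangle+b_j\langle y_j\odot\rho,\eta_j\rangle .$$
For the first term, Lemma 3.1(b) and Lemma 3.3 give
$$|\langle y_j,\sigma(v)\rangle|\le|\alpha_j|\,|\sigma(v)|_2+\beta_j\,d_j^{-1/2}\,|\langle z_j,\sigma(a_j\gamma_j+c_ju_j)\rangle|=O_P(1).$$
For the second term, boundedness of $\sqrt{d_j}\,y_j$ gives
$$\|y_j\odot\rho-\eta_j\|=\big|\sqrt{d_j}\,y_j\odot(\rho-\sigma'(g_j))\big|_2=o_P(1).$$
By Cauchy–Schwarz, (3.7) and $s_d\to\infty$,
$$M_j=b_j\big(\|\eta_j\|^2+o_P(1)\big)+O_P(1)=M_{j-1}+o_P(s_d).$$
This completes the induction.

**Step 3: conclusion.** The case $j=0$ of (3.6) gives $\|x-x^s\|/\|x\|\to0$. The case $j=l$ gives $f(x^s)=-\tau\kappa s_d+o_P(s_d)$. Given $h_l$, the output $f(x)$ has law $\mathsf N(0,r_l^2)$, and $r_l\to q_l>0$. So $\tau^2=1$ with probability tending to one. Therefore $\tau f(x^s)/s_d\to-\kappa<0$, and the sign changes with probability tending to one. $\square$

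## Appendix A. Proofs of the supporting lemmas

### A.1 Proof of Lemma 3.1

Projections of an isotropic Gaussian vector onto orthogonal subspaces are independent. We reveal projections of the weight matrices one at a time, choosing each using only what is already known. Given the past, the hidden parts therefore remain independent isotropic Gaussians on known subspaces.

Suppose a revealed vector has conditional law $\mathsf N(0,\beta^2P)$, where $P$ is an orthogonal projector. We record it as $\beta Pz$, filling in the undetermined part of $z$ with auxiliary Gaussians. Then $z$ is standard Gaussian and independent of the past.

Let $P_j=I-e_je_j^\top$. Let $Q_j$ be the orthogonal projector onto $\eta_j^\perp$, which is the identity if $\eta_j=0$.

*Forward pass.* For $j=1,\dots,l$, the vector $e_{j-1}$ is known. Reveal the standard Gaussian vector $\gamma_j=\sqrt{d_{j-1}}\,W_je_{j-1}$. This gives (a) and leaves $W_jP_{j-1}$ hidden.

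*Backward pass.* Reveal $z_l=\sqrt{d_l}\,W_{l+1}^\top$. For $j=l,\dots,1$, the vector $\eta_j$ is known. Reveal $\sqrt{d_{j-1}}\,(W_jP_{j-1})^\top\eta_j$, whose conditional law is $\mathsf N(0,\|\eta_j\|^2P_{j-1})$, and record it as $\|\eta_j\|P_{j-1}z_{j-1}$. Then
$$\sqrt{d_{j-1}}\,y_{j-1}=\langle\gamma_j,\eta_j\rangle e_{j-1}+\|\eta_j\|P_{j-1}z_{j-1}.$$
This gives (b) and leaves only $Q_jW_jP_{j-1}$ hidden. At the end of this pass, $f(x)$, $\nabla f(x)$ and $x^s$ are known.

*Perturbed forward pass.* For $j=1,\dots,l$, the vector $h^s_{j-1}$ is known. Set
$$a_j=\langle e_{j-1},h^s_{j-1}\rangle/\sqrt{d_{j-1}},\qquad c_j=|P_{j-1}h^s_{j-1}|_2 .$$
These satisfy the identity in (c) by Pythagoras' theorem. Reveal $Q_jW_jP_{j-1}h^s_{j-1}$, whose conditional law is $\mathsf N(0,c_j^2Q_j)$, and record it as $c_jQ_ju_j$. Now $g_j^s$ is known, and $Q_jg_j^s=Q_j(a_j\gamma_j+c_ju_j)$. Hence $g_j^s-a_j\gamma_j-c_ju_j$ is a multiple of $\eta_j$, which gives (c).

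Each $\gamma_j$, $z_j$, $u_j$ is standard Gaussian given all those recorded before it, so these vectors are mutually independent. $\square$

### A.2 Proof of Lemma 3.2

Let $\Delta_i=|v_i-q\gamma_i|+|w_i|$, so that $\Delta$ is negligible. For $\varepsilon\in(0,1)$, put $\omega_\varepsilon(t)=\sup_{|t'-t|<\varepsilon}|\phi(t')-\phi(t)|$. Considering the cases $\Delta_i<\varepsilon$ and $\Delta_i\ge\varepsilon$ separately gives
$$\Big|\int_0^1\phi(v_i+tw_i)\,dt-\phi(q\gamma_i)\Big|\le\omega_\varepsilon(q\gamma_i)+K(1+|\gamma_i|+\Delta_i)^K\,\frac{\Delta_i}\varepsilon ,$$
where $K$ depends only on $\phi$ and $q$. For fixed $\varepsilon$, the last term defines a negligible vector, being the product of a bounded vector and a negligible one.

For the first term, $\mathbb E|\omega_\varepsilon(q\gamma)|_p^p=\mathbb E\,\omega_\varepsilon(qZ)^p$ does not depend on the dimension. It tends to zero with $\varepsilon$ by dominated convergence, because $qZ$ is almost surely a continuity point of $\phi$. The lemma follows from Markov's inequality, letting first $d\to\infty$ and then $\varepsilon\to0$. $\square$

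### A.3 Proof of Lemma 3.3

For $\theta\in\mathbb R^2$, let $X(\theta)=m^{-1/2}\langle z,\sigma(\theta_1\gamma+\theta_2u)\rangle$. Since $a,c=O_P(1)$, it suffices to bound $\mathbb E\sup_{\theta\in[-K,K]^2}|X(\theta)|$ uniformly in $m$ for each fixed $K$. Below, $C_K$ depends only on $K$ and $\sigma$.

Take $\theta,\theta'\in[-K,K]^2$. Given $(\gamma,u)$, the increment $X(\theta)-X(\theta')$ is a centered Gaussian. By (2.1), its variance is at most $C_K\|\theta-\theta'\|^2\,m^{-1}\sum_i(1+|\gamma_i|+|u_i|)^{2k}$. Therefore
$$\mathbb E\big(X(\theta)-X(\theta')\big)^4\le C_K\|\theta-\theta'\|^4 .$$

Let $\theta^{(n)}$ be obtained by rounding the coordinates of $\theta$ toward zero to multiples of $2^{1-n}K$. Then $\theta^{(0)}=0$ and $\theta^{(n)}\to\theta$. The pair $(\theta^{(n)},\theta^{(n+1)})$ takes at most $9\cdot4^n$ values, and its two points are within distance $2^{1-n}K$. Since $X$ is continuous, we may telescope along this sequence. Using $\mathbb E\max_i|Y_i|\le(\sum_i\mathbb EY_i^4)^{1/4}$ at each level, we obtain
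$$\mathbb E\sup_{\theta\in[-K,K]^2}|X(\theta)|\le|\sigma(0)|+C_K\sum_{n\ge0}\big(4^n\cdot16^{-n}\big)^{1/4}<\infty .\qquad\square$$
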